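# Sharp row-signal thresholds in sparse factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ohn, Lin and Kim analyze a Bayesian sparse factor model under a condition of beta-min type: every nonzero row of the low-rank part of the covariance matrix must have a large norm. We determine how small this row signal $\mu$, measured in units of the noise variance, can be if the $s$ relevant variables among $p$ are to be recovered from $n$ observations. For two or more factors, fixed or slowly growing in number, the sharp threshold is $n\mu^2=\sqrt{s\log p}$. An eigengap $b\sqrt{s/n}$ leaves the threshold unchanged up to $b=1/\sqrt2$ and then multiplies it by $2b\sqrt{1-b^2}$, which vanishes at the Baik–Ben Arous–Péché transition. The threshold is attained without knowledge of the sparsity, rank, eigengap or noise variance, and its order is attained for arbitrary rank. We also find the minimax detection rate of the factor dimensionality over the class of Ohn, Lin and Kim. It is smaller than the rate stated there to be optimal, sometimes by a power of $n$.

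## 1 Introduction

In this paper, we study which variables can be recognized as loading on the factors of a sparse factor model. We observe $n$ independent vectors from $N(0,\Sigma)$ in $\mathbb R^p$, where

$$\Sigma=BB^\top+\psi I=\psi(I+L),\qquad L:=BB^\top/\psi. \tag{1.1}$$

The loading matrix $B$ has rank at most $r$, and the set $S$ of its nonzero rows has $s$ elements. We call $\|Le_j\|$ the *row signal* of variable $j$.

Ohn, Lin and Kim (2024) impose a lower bound on the row signals to prove that their adaptive spike and slab (AdaSS) posterior finds the factor dimensionality. For bounded $\|L\|$, their argument shows that no relevant variable is lost if all row signals on $S$ exceed a level $\mu$ with $n\mu^2\gtrsim sr\log(p\vee n)$. Unlike a condition on eigenvector entries, this condition makes sense without an eigengap. We ask how small the row signal can be, and whether a variable can be found when the factor on which it loads cannot.

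Earlier work on support recovery treats factors that can be estimated. Amini and Wainwright (2009) consider one spike with entries of equal magnitude. Deshpande and Montanari (2016) allow several spikes with entries bounded below. Lei and Vu (2015) allow general principal subspaces, with an eigengap of order at least $s\sqrt{\log p/n}$. Without an eigengap, one can threshold the row norms of the spectral-norm minimax estimator of Cai, Ma and Wu (2015), which gives the sufficient condition $n\mu^2\gg s\log(ep/s)$. We know of no earlier sharp threshold, or optimal order, in the absence of an eigengap.

We prove that, when the nonzero eigenvalues of $L$ are at least $b\sqrt{s/n}$, the threshold is $n\mu^2=\kappa(b)\sqrt{s\log p}$, where

$$\kappa(b):=\begin{cases}1,&0\le b\le 1/\sqrt2,\\ 2b\sqrt{1-b^2},&1/\sqrt2<b<1,\\ 0,&b\ge1.\end{cases} \tag{1.2}$$

The point $b=1$ is the transition of Baik, Ben Arous and Péché (2005) in dimension $s$. The transition at $1/\sqrt2$ has the following explanation. Suppose that variable $j$ receives its row signal from a factor with eigenvalue $h\sqrt{s/n}$, where $h<1$. Its variance is then inflated by $\mu^2\sqrt{n/s}/h$, so a very weak factor exposes the variable. Its correlations with the other relevant variables multiply the signal-to-noise ratio by $(1-h^2)^{-1/2}$, so a nearly critical factor exposes it too. The hardest case maximizes $h\sqrt{1-h^2}$.

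The row condition also changes the problem of counting factors. Without it, the optimal eigengap is of order $\sqrt{s\log(ep/s)/n}$ (Cai, Ma and Wu, 2015). Over the class of Ohn, Lin and Kim, where $\|\Sigma\|\le\lambda$, we show that it is

$$\lambda\sqrt{\frac{\log p+(s\wedge\sqrt{rn})}{n}}.$$

This corrects their lower bound. We also show that the AdaSS posterior with a large penalty constant does not attain this rate.

Section 2 defines the estimators, Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendices A and B.

### 1.1 Notation

The data matrix has columns $y_1,\dots,y_p$, and $Y_J$ collects the columns in $J$. The sample covariance matrix is $\hat\Sigma$. We write $M_J$ for a principal submatrix, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_0$ for the number of nonzero entries. For a subspace $U$, $P_U$ is the orthogonal projection onto $U$, and $\operatorname{supp}U$ is the union of the supports of its elements. Positive constants $c,C$ may change from line to line.

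## 2 Proposed estimators

Both procedures are invariant under rescaling of the data. Ties are broken in any measurable way.

### 2.1 A penalized likelihood ratio selector

Let $\tilde\psi:=\min_j\hat\Sigma_{jj}/(1+4\sqrt{\log p/n})$, and define

$$\mathrm{LR}_{\psi'}(T):=n\{\operatorname{tr}(\hat\Sigma_T/\psi')-\log\det(\hat\Sigma_T/\psi')-|T|\}.$$

Let $e(t)$ be the mean of $\mathrm{LR}_1(T)$ when $\Sigma=I$ and $|T|=t$, and let $\pi(t):=\sqrt{t\log p}+\log p$. For large universal constants $K_0,K_1$, set

$$\tilde S:=\operatorname*{argmax}_{|T|\le n/4}\ \{\mathrm{LR}_{\tilde\psi}(T)-e(|T|)-K_0|T|\pi(|T|)\}. \tag{2.1}$$

Let $\tilde r$ be the number of eigenvalues of $\hat\Sigma_{\tilde S}/\tilde\psi$ above $1+K_1\sqrt{(|\tilde S|+\log p)/n}$.

### 2.2 A resolvent selector

The second procedure uses a bound $\Lambda$ on $\|L\|$ and a small constant $\eta>0$. Split the observations into two pilot samples of size $n_1:=\lfloor\eta n\rfloor$, with sample covariance matrices $\hat\Sigma^{(1)},\hat\Sigma^{(2)}$, and a main sample of size $N:=n-2n_1$. Let $\hat\psi$ be the median diagonal entry of $\hat\Sigma^{(1)}$. Call a unit vector $x$ *quiet* if

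$$x^\top\hat\Sigma^{(1)}x\le\hat\psi\{1+C_0\tau(\|x\|_0)\},\qquad \tau(k):=\sqrt{\frac{k\log p}{n_1}}+\frac{k\log p}{n_1}.$$

Here $C_0$ is a large universal constant. The constant $C_1$ below is a large multiple of $(1+\Lambda)^2$.

**Step 1.** Among the subspaces $U$ such that every unit vector in $U^\perp$ is quiet, choose one minimizing $|\operatorname{supp}U|+(\dim U)^2$.

**Step 2.** Let $F:=\{j:\|P_U(\hat\Sigma^{(2)}/\hat\psi-I)e_j\|^2>C_1(\dim U+\log p)/n_1\}$.

**Step 3.** Let $T$ be a smallest superset of $F$ such that every unit vector supported on $T^c$ is quiet.

**Step 4.** For $\beta\in[2^{-1/2},1)$, put $z_\beta:=\beta+1/\beta$ and $K:=2/(1-\beta)^2$. Define

- $g(x):=1/(z_\beta-x)$ on $[-2,z_\beta-1/K]$,
- $g(x):=K$ for $x\ge z_\beta-1/K$ and for $x\le-3$,

and interpolate linearly on $[-3,-2]$. For each $j$, let $J:=T\setminus\{j\}$ and $\gamma:=|J|/N$. From the main sample, compute

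$$X_j:=\frac1{\sqrt\gamma}\Big(\frac{Y_J^\top Y_J}{N\hat\psi}-I\Big),\qquad M_j:=I_N+\frac{Y_J\,g(X_j)\,Y_J^\top}{\sqrt\gamma N\hat\psi},$$

with $M_j:=I_N$ if $J$ is empty, and

$$Z_j:=\sqrt{\frac{1-\beta^2}{2N}}\Big(\frac{y_j^\top M_jy_j}{\hat\psi}-\operatorname{tr}M_j\Big).$$

Then set

$$\hat S_\beta:=\{j\in T:Z_j>\eta\sqrt{2\log p}\}\cup\{j\notin T:Z_j>(1+\eta)\sqrt{2\log p}\}.$$

The estimator $\hat S$ is the union of the $\hat S_\beta$ over the finite grid of points $\beta=2^{-1/2}+i\eta<1$, $i=0,1,\dots$.

**Remark 1.** Choosing a set whose complement looks like noise, as in Step 3, is an idea of Cai, Ma and Wu (2015). The statistic $Z_j$ is related to the log-determinant statistic that governs tests for a subcritical spike (Onatski, Moreira and Hallin, 2013). Apart from the truncation at $K$, it linearizes the change in that statistic when variable $j$ is added.

## 3 Theoretical properties

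### 3.1 Classes of covariance matrices

For support recovery we separate the eigengap from the row signal. Let $\mathcal D(b,\mu)=\mathcal D(p,r,s,\Lambda,b,\mu)$ consist of the matrices $\psi(I+L)$, with $\psi>0$ and $L\succeq0$, such that

- $|S|=s$ and $\operatorname{rank}L\le r$;
- the nonzero eigenvalues of $L$ lie in $[b\sqrt{s/n},\Lambda]$;
- $\min_{j\in S}\|Le_j\|\ge\mu$.

The choice $b=0$ imposes no eigengap.

The class $\mathcal C(p,r,s,\lambda,\zeta)$ of Ohn, Lin and Kim uses one parameter for both purposes. It consists of the matrices (1.1) with $B\in\mathbb R^{p\times r}$, $|S|\le s$, $\|\Sigma\|\le\lambda$, $\psi\ge\psi_0$ and

$$\lambda_r(BB^\top)\ge\zeta,\qquad \min_{j\in S}\|BB^\top e_j\|\ge\zeta.$$

Here $\psi_0\in(0,1]$ is a constant. Since the rank is unknown, we work with $\mathcal C_{\le r}(\zeta):=\bigcup_{k=1}^r\mathcal C(p,k,s,\lambda,\zeta)$.

### 3.2 Sharp threshold for support recovery

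**Theorem 1.** *Fix $\Lambda>0$, $b\ge0$ and $a>0$, and let $n\mu^2=a\sqrt{s\log p}$. Assume that $p\to\infty$ and*

$$s\le p/4,\qquad r\log p=o(\sqrt s),\qquad \log r=o(\log p),\qquad s^3\log p=o(n^2). \tag{3.1}$$

*(i) For every $\epsilon>0$ there is $\eta>0$, depending only on $\epsilon$, such that if $a\ge\kappa(b)+\epsilon$, then*

$$\sup_{\Sigma\in\mathcal D(b,\mu)}P_\Sigma(\hat S\ne S)\to0.$$

*(ii) If $r\ge2$ and $a<\kappa(b)$, then*

$$\inf_{\check S}\sup_{\Sigma\in\mathcal D(b,\mu)}P_\Sigma(\check S\ne S)\to1,$$

*where the infimum is over all estimators.*

Condition (3.1) allows, for example, $s=\lfloor\sqrt n\rfloor$, $p=n^{10}$ and $r$ any power of $\log n$. Its last part is close to necessary for bounded $r$. Indeed $s\mu^2\le\|L\|_F^2\le r\Lambda^2$, so the class is empty unless $s^3\log p\lesssim n^2$.

**Remark 2.** Part (ii) needs two factors. A single factor has squared eigenvalue at least $s\mu^2\gg s/n$, so part (i) applies with $b=1$ and every $a>0$ suffices.

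The next result is nonasymptotic. It places no restriction on the rank, the eigengap or the largest eigenvalue.

**Theorem 2.** *There are universal constants $c,C$ with the following property. If $1\le s=|S|<p$, $s+\log p\le cn$ and*

$$n\min_{j\in S}\,[L^2(I+L)^{-1}]_{jj}\ge C\big(\sqrt{s\log p}+\log p\big), \tag{3.2}$$

*then $P_\Sigma(\tilde S\ne S)\le C/p$.*

The diagonal entry in (3.2) is at least $\|Le_j\|^2/(1+\|L\|)$. Thus, in the regime of Theorem 1, two factors are already as hard as any number of factors, up to a constant. Theorem 2 does not require $s\log p\lesssim n$.

### 3.3 Detection rate of the factor dimensionality

**Theorem 3.** *There are universal constants $c,C$ with the following property. Assume that $2\le r\le s<p$, $\lambda\ge2\psi_0$ and $r+\log p\le cn$. Put*

$$s_*:=s\wedge\sqrt{rn},\qquad \zeta_*:=\lambda\sqrt{(s_*+\log p)/n}.$$

*(i) If $\zeta\ge C\zeta_*$, then $P_\Sigma(\tilde S=S,\ \tilde r=\operatorname{rank}B)\ge1-C/p$ for every $\Sigma\in\mathcal C_{\le r}(\zeta)$.*

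*(ii) If $0<\zeta\le c\zeta_*$, then every estimator of $\operatorname{rank}B$ errs with probability at least $1/4$ for some $\Sigma\in\mathcal C_{\le r}(\zeta)$.*

Proposition 2 of Ohn, Lin and Kim (in the numbering of the arXiv version) states that the rank cannot be estimated consistently over their class when $\zeta\le a_0\lambda\sqrt{s\log(p/s)/n}$ and $s\log p=o(n)$. Theorem 3(i) contradicts this whenever $s\to\infty$ and $p/s\to\infty$. For $s\asymp n^{0.9}$, $p=n^2$ and bounded $r$, the true rate is $\lambda n^{-1/4}$, whereas the stated one exceeds $\lambda n^{-1/20}$.

The reason is that the perturbations $(\zeta/s)ww^\top$ in their proof have row norms $\zeta/\sqrt s$, so they leave the class. This does not affect their sufficient conditions for posterior consistency.

One may ask whether the AdaSS posterior attains $\zeta_*$ nonetheless. Write $\ell_n:=\log(p\vee n)$. Under the AdaSS prior, the numbers $\omega\in\{1,\dots,p\}$ and $\xi\in\{1,\dots,q\}$ of nonzero rows and columns have probability proportional to $e^{-A\omega\xi\ell_n}$. Their positions are uniform, the nonzero loadings are independent standard Laplace variables, and $\psi$ has a fixed inverse gamma law. The consistency theorem for this prior takes $A$ large, and so do we.

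**Proposition 4.** *Let $s\to\infty$, $s<p$ and $s^2\ell_n=o(n)$. Put $u:=(s-1)^{-1/2}\sum_{i<s}e_i$ and $\zeta:=\sqrt{s\ell_n/n}$. Then*

$$\Sigma^\star:=I+uu^\top+\zeta e_se_s^\top\in\mathcal C(p,2,s,2,\zeta)$$

*for large $n$, and $\zeta/\zeta_*\to\infty$. Yet, for every sufficiently large fixed $A$ and every $q\ge2$, the AdaSS posterior probability of $\{\xi=1\}$ tends to one in $P_{\Sigma^\star}$-probability.*

## 4 Concluding remarks

The smallest usable row signal is determined by factors that are too weak to be detected. When the row signal is tied to the eigengap, the costs of locating the variables and of counting the factors add instead of multiplying.

Several questions remain open. Our estimators use exhaustive search, and we make no claim about polynomial-time methods. For $b\ge1$, Theorem 1 shows only that the threshold is $o(\sqrt{s\log p})$. For ranks beyond (3.1), we obtain the order but not the constant. It would also be useful to find a prior whose posterior attains (1.2) adaptively.

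## Appendix A. Proofs

We use four standard facts. Let $\varepsilon$ be a standard Gaussian vector, $G$ an $n\times k$ standard Gaussian matrix, $M$ a fixed symmetric matrix and $v$ a fixed vector.

**(F1)** (Laurent and Massart, 2000; Bechar, 2009.) With probability at least $1-e^{-x}$,

$$\varepsilon^\top M\varepsilon+2v^\top\varepsilon\le\operatorname{tr}M+2\sqrt{x(\|M\|_F^2+2\|v\|^2)}+2x(\lambda_1(M)\vee0).$$

**(F2)** By (F1) and a net, with probability at least $1-2e^{-x}$,

$$\|G^\top MG-(\operatorname{tr}M)I\|\le C\{\|M\|_F\sqrt{k+x}+\|M\|(k+x)\}.$$

**(F3)** (Davidson and Szarek, 2001.) For $k\le n$, the singular values of $G$ are within $\sqrt k+\sqrt{2x}$ of $\sqrt n$ with probability at least $1-2e^{-x}$.

**(F4)** (Bai and Yin, 1988.) If $k\to\infty$ and $k/n\to0$, the spectral distribution of $\sqrt{n/k}\,(G^\top G/n-I)$ converges in probability to the semicircle law $\nu_0$ on $[-2,2]$.

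Let $m(z):=\int(z-x)^{-1}d\nu_0(x)$, which satisfies $m+1/m=z$. For $0<\beta<1$ and $z_\beta=\beta+1/\beta$, this gives

$$m(z_\beta)=\beta,\qquad \int\frac{d\nu_0(x)}{(z_\beta-x)^2}=\frac{\beta^2}{1-\beta^2}. \tag{A.1}$$

For $h\ge0$, let $\nu_h$ be the probability measure with

$$\int\frac{d\nu_h(x)}{z-x}=\frac1{z-h-m(z)}=\frac{m(z)}{1-hm(z)}. \tag{A.2}$$

It is the spectral measure of the Jacobi matrix with diagonal $(h,0,0,\dots)$ and unit off-diagonal entries. By (A.2), it is supported on $[-2,2]$, except for an atom of mass $1-h^{-2}$ at $h+1/h$ when $h>1$. Write $\bar f(h):=\int f\,d\nu_h$.

### A.1 Proof of Theorem 1

We use two lemmas, proved in Appendix B. The first is a form of the standard resolvent analysis of spiked matrices.

**Lemma 5.** *Let $t\to\infty$, $\gamma:=t/n\to0$ and $k=o(t)$. Let $Y$ have $n$ independent $N(0,I_t+V\Theta V^\top)$ rows, where $V$ has $k$ orthonormal columns and $0\preceq\Theta\preceq\Lambda I$. For a nonrandom $\psi'=1+o(\sqrt\gamma)$, put*

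$$X:=\frac1{\sqrt\gamma}\Big(\frac{Y^\top Y}{n\psi'}-I\Big),\qquad M:=I_n+\frac{Yf(X)Y^\top}{\sqrt\gamma n\psi'},$$

*where $f$ is a fixed continuous function with equal finite limits at $\pm\infty$. With probability $1-o(1/t)$:*

*(a) $t^{-1}\operatorname{tr}f(X)=\int f\,d\nu_0+o(1)$.*

*(b) $\|V^\top f(X)V-\bar f(\Theta/\sqrt\gamma)\|=o(1)$.*

*(c) If $\|\Theta\|\le\sqrt\gamma$, then $\lambda_1(X)\le2+o(1)$.*

*(d) $\|M\|\le C/\sqrt\gamma$, $\operatorname{tr}M=n+o(n)$ and $\|M\|_F^2=n\{1+\int f^2d\nu_0+o(1)\}$.*

**Lemma 6.** *Assume (3.1), $a\ge\epsilon$ and $\psi=1$, and let $R:=S\setminus T$. With probability tending to one, uniformly over the class,*

$$|\hat\psi-1|\le C/\sqrt n,\qquad |T\setminus S|\le|R|\le Cr^2\log p,\qquad \|L_R\|=o(\sqrt{s/n}).$$

#### A.1.1 Proof of part (i)

Take $\psi=1$. Condition on pilot samples for which Lemma 6 holds. Then $|T|\le s$, $|T|\sim s$ and $|S\triangle T|=p^{o(1)}$.

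At most $s+1$ different sets $J$ occur in Step 4, so Lemma 5 holds for all of them simultaneously with probability tending to one. By (F2), so does $\|Y_J^\top Y_J/N-\Sigma_J\|=o(1)$. Each of these events depends only on the corresponding $Y_J$. Lemma 5(d) and (A.1) give

$$\|M_j\|_F^2\sim\frac N{1-\beta^2},\qquad \|M_j\|\le C\sqrt{N/s},\qquad N\le\operatorname{tr}M_j\le2N. \tag{A.3}$$

Consequently,

$$Z_j=(1+o(1))\frac{y_j^\top M_jy_j-\operatorname{tr}M_j}{\sqrt2\,\|M_j\|_F}+O(1).$$

**Irrelevant variables.** If $j\notin S$, then $y_j$ is standard Gaussian and independent of $M_j$. For $x\asymp\log p$, (F1) and (A.3) give $Z_j\le(1+o(1))\sqrt{2x}$ except with probability $e^{-x}$.

Use $x=(1+\eta)\log p$ for $j\notin T$, and $x=\frac12\eta^2\log p$ for the $p^{o(1)}$ elements of $T\setminus S$. A union bound shows that $\hat S_\beta\subset S$ for every grid point, with probability tending to one.

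**Choice of a grid point.** The function $\kappa$ is uniformly continuous. Hence, for $\eta$ small in terms of $\epsilon$, there is a grid point $\beta$ such that

$$\beta=2^{-1/2}\ \text{ or }\ \beta\le b\sqrt{1-2\eta},\qquad\text{and}\qquad (1-2\eta)a/\kappa(\beta)\ge1+3\eta. \tag{A.4}$$

Fix this $\beta$. We claim that

$$1+h\bar g(h)\ge\frac h{\beta(1-\beta^2)} \tag{A.5}$$

for all $h\ge\beta$, and for all $h\ge0$ if $\beta=2^{-1/2}$.

Suppose first that $\nu_h$ is supported on $[-2,z_\beta-1/K]$. Then $h\beta<1$, and (A.2) shows that the left side of (A.5) is $1/(1-h\beta)$. The parabola $h(1-h\beta)$ has its maximum at $1/(2\beta)$. This point is at most $\beta$, with equality when $\beta=2^{-1/2}$, so (A.5) follows.

Otherwise $h>1$ and $(h-1)^2/h>z_\beta-2-1/K\ge(1-\beta)^2/2$. Considering $h\le2$ and $h>2$ separately gives $1-h^{-1}\ge(1-\beta)/2$. The atom alone then yields

$$\bar g(h)\ge K(1-\beta)/2=1/(1-\beta)\ge1/\{\beta(1-\beta^2)\}.$$

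This proves (A.5).

**The mean for a relevant variable.** Let $j\in S$. Write $L=BB^\top$ with $B$ of full column rank. Let $\theta^\top$ be its $j$th row, $B_J$ its rows in $J$, and $\ell:=B_J\theta$. Given $Y_J$,

$$y_j=Y_J\alpha+\sigma\varepsilon,\qquad \alpha:=\Sigma_J^{-1}\ell,\qquad \sigma^2:=1+L_{jj}-\ell^\top\Sigma_J^{-1}\ell\in[1,1+\Lambda].$$

The conditional mean of $y_j^\top M_jy_j-\operatorname{tr}M_j$ is

$$\Delta:=\alpha^\top Y_J^\top M_jY_J\alpha+(\sigma^2-1)\operatorname{tr}M_j.$$

We have $\|Y_J\alpha\|^2=(1+o(1))N\ell^\top\Sigma_J^{-1}\ell$ and $Y_J^\top Y_J\alpha/N=\ell+o(\|\ell\|)$. The function $g$ is bounded above and away from zero, and $\ell$ lies in the range of $L_J$. With $H:=B_J^\top B_J/\sqrt\gamma$, Lemma 5(b) therefore gives

$$\frac\Delta N\ge(1-o(1))\Big\{L_{jj}+\frac{\ell^\top g(X_j)\ell}{\sqrt\gamma}\Big\}\ge(1-o(1))\,\theta^\top\{I+H\bar g(H)\}\theta. \tag{A.6}$$

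We deduce that

$$\frac\Delta N\ge(1-o(1))\frac{\mu^2}{\sqrt\gamma\,\beta(1-\beta^2)}. \tag{A.7}$$

The right side has order $\sqrt{\log p/n}$, so (A.7) is immediate if $L_{jj}\ge(\log p)/\sqrt n$. Otherwise,

$$\|B^\top B/\sqrt\gamma-H\|\le(\|L_R\|+L_{jj})/\sqrt\gamma=o(1).$$

The eigenvalues of $H$ are then at least $b\sqrt{1-2\eta}-o(1)$. By (A.4) and continuity, they satisfy (A.5) up to a factor $1-o(1)$. Hence

$$\frac{\mu^2}{\sqrt\gamma}\le\frac{\|B\theta\|^2}{\sqrt\gamma}\le\theta^\top H\theta+o(\|\theta\|^2)\le\{\beta(1-\beta^2)+o(1)\}\,\theta^\top\{I+H\bar g(H)\}\theta.$$

Together with (A.6), this proves (A.7). By (A.3) and (A.4),

$$\frac{\Delta}{\sqrt2\,\|M_j\|_F}\ge(1+3\eta-o(1))\sqrt{2\log p}.$$

**Fluctuations for a relevant variable.** The definition of $\Delta$ gives $\|M_jY_J\alpha\|^2\le\|M_j\|\Delta$ and $\sigma^2-1\le\Delta/N$. Apply (F1) to the negative of the quadratic form, with $x\asymp\log p$. Except with probability $e^{-x}$, the form falls below its mean by at most

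$$2\sigma^2\|M_j\|_F\sqrt x+C\sqrt{x\|M_j\|\Delta}=2\|M_j\|_F\sqrt x+o(\Delta),$$

where we used $\log p=o(s)$. Thus

$$Z_j\ge(1+3\eta-o(1))\sqrt{2\log p}-\sqrt{2x}.$$

Use $x=(1+\eta)\log p$ on $S\cap T$, and $x=\eta^2\log p$ on the $p^{o(1)}$ elements of $R$. A union bound gives $S\subset\hat S_\beta$ with probability tending to one. ∎

#### A.1.2 Proof of part (ii)

We construct a prior under which the posterior of a hidden factor is a truncated Gaussian law. The problem then reduces to locating one Gaussian column with a slightly different covariance matrix.

**The family.** Since $a<\kappa(b)$, we can fix $\beta$ and $\delta>0$ with

$$b<\beta-\delta,\qquad \beta+\delta<1,\qquad a<2(\beta-\delta)\sqrt{1-\beta^2}.$$

Let $u:=(s-1)^{-1/2}\sum_{i<s}e_i$, and let $E$ be its orthogonal complement in the first $s-1$ coordinates. Put $t:=s-2$, $\gamma:=t/n$ and

$$\mathcal W:=\{w\in E:|\,\|w\|^2/\sqrt\gamma-\beta\,|\le\delta\},\qquad \alpha^2:=\frac{\mu^2}{(\beta-\delta)\sqrt\gamma}.$$

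For $w\in\mathcal W$ and $j\in\{s,\dots,p\}$, define

$$\Sigma_{j,w}:=I+\Lambda uu^\top+vv^\top,\qquad v:=\frac{w+\alpha e_j}{\sqrt{1-\|w\|^2}}.$$

Its support is $\{1,\dots,s-1,j\}$. Since $v\perp u$, its spikes are $\Lambda$ and $\|v\|^2$, and the latter lies in $[b\sqrt{s/n},\Lambda]$ for large $n$. Row $j$ has signal at least $\alpha\|w\|\ge\mu$. The other relevant rows have signal at least $\Lambda/\sqrt s$, which exceeds $\mu$ by (3.1). Hence $\Sigma_{j,w}\in\mathcal D(b,\mu)$.

**The prior.** Draw $j$ uniformly. Independently, draw $w$ from the density on $\mathcal W$ proportional to

$$(1-\|w\|^2)^{-n/2}\exp\{-\tfrac n2(1+z_\beta\sqrt\gamma)\|w\|^2\}.$$

The component of the data along $u$ is independent of everything else and may be discarded. Let $Y$ be the $n\times t$ matrix of components in $E$, and put $X:=(Y^\top Y/n-I)/\sqrt\gamma$. Given $(j,w)$, the rows of $Y$ have precision matrix $I-ww^\top$, and Gaussian conditioning gives

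$$y_j\mid Y,j,w\ \sim\ N(\alpha Yw,(1+\alpha^2)I_n). \tag{A.8}$$

The remaining columns are independent standard Gaussian vectors.

The likelihood of $w$ based on $Y$ is proportional to $(1-\|w\|^2)^{n/2}e^{\|Yw\|^2/2}$. So the density of $w$ given $(Y,j)$ is proportional to

$$\exp\{-\tfrac n2\sqrt\gamma\,w^\top(z_\beta-X)w\}\,\mathbf 1_{\mathcal W}(w).$$

Lemma 5 applies uniformly in $w\in\mathcal W$, and the spike $\|w\|^2/(1-\|w\|^2)$ is at most $\sqrt\gamma$ for large $n$. By part (c), with probability tending to one, $\lambda_1(X)\le1+z_\beta/2<z_\beta$. On this event, $(z_\beta-X)^{-1}=f(X)$ for a fixed function $f$ admissible in Lemma 5.

The conditional law of $w$ is therefore $N(0,\Omega)$ restricted to $\mathcal W$, where $\Omega:=(n\sqrt\gamma)^{-1}(z_\beta-X)^{-1}$. By Lemma 5(a) and (A.1),

$$\operatorname{tr}\Omega=(\beta+o(1))\sqrt\gamma,\qquad \|\Omega\|_F^2\le C/n=o(\gamma).$$

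Chebyshev's inequality shows that $N(0,\Omega)$ gives mass $1-o(1)$ to $\mathcal W$. We may thus remove the restriction at a cost $o(1)$ in total variation. By (A.8), the conditional law of $y_j$ becomes

$$N(0,I+\alpha^2M),\qquad M:=I+Y\Omega Y^\top.$$

This is the matrix $M$ of Lemma 5, so $\|M\|_F^2\sim n/(1-\beta^2)$.

**Locating the column.** Fix such a $Y$, and let $\mathcal L$ be the log likelihood ratio of $N(0,I+\alpha^2M)$ to $N(0,I)$. Under the former law, its variance is $\alpha^4\|M\|_F^2/2=O(\log p)$. Since $M\succeq0$, its mean is at most

$$\frac{\alpha^4\|M\|_F^2}4=\frac{(1+o(1))a^2\log p}{4(\beta-\delta)^2(1-\beta^2)}\le(1-2c)\log p$$

for some $c>0$. Hence $\mathcal L(y_j)\le(1-c)\log p$ with probability tending to one.

On this event, change measure to the law $P_0$ under which all candidate columns are standard Gaussian. Every estimator $\check j$ then has average success probability at most

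$$o(1)+\frac{p^{1-c}}{p-s+1}\sum_{j=s}^pP_0(\check j=j\mid Y)=o(1).$$

Recovering $S$ determines $j$, so the result follows. ∎

### A.2 Proof of Theorem 2

Take $\psi=1$. Write $\phi(x):=x-1-\log x$ and $\rho_j^2:=[L^2(I+L)^{-1}]_{jj}$.

**A decomposition.** Let $J,R$ be disjoint, with $|J\cup R|\le n/4$. Add the elements of $R$ to $J$ one at a time. For $j\in R$, let $\sigma_j^2$ be its conditional variance given the preceding variables, and $\varepsilon_j\in\mathbb R^n$ its standardized population residual. Let $P_j$ be the projection onto the span of the preceding data columns. The Gram determinant formula gives

$$\mathrm{LR}_1(J\cup R)-\mathrm{LR}_1(J)=D+W,$$

where

$$D:=\sum_{j\in R}\Big\{\|\varepsilon_j\|^2-n-n\log\frac{\|(I-P_j)\varepsilon_j\|^2}n\Big\},\qquad W:=\sum_{j\in R}\{\|y_j\|^2-\|\varepsilon_j\|^2-n\log\sigma_j^2\}.$$

**The term $D$.** Its summands are independent, and their laws do not depend on $\Sigma$. If $P_j$ has rank $k$, the summand is distributed as $\chi_k^2+n\phi(\chi_{n-k}^2/n)$ with independent chi-square variables. Up to an affine function of $u$, its cumulant generating function is

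$$\log\Gamma\big(\tfrac{n-k}2-un\big)-\big(\tfrac n2-un\big)\log(1-2u).$$

Since $(\log\Gamma)''(y)\le y^{-1}+y^{-2}$, the second derivative is at most $16k+64$ for $|u|\le1/4$ and $k\le n/4$. By Chernoff's bound, with probability at least $1-2e^{-x}$,

$$|D-e(|J\cup R|)+e(|J|)|\le C\big(\sqrt{|R|\,|J\cup R|\,x}+x\big). \tag{A.9}$$

**The term $W$.** It vanishes if $R\cap S=\emptyset$. If instead $J\cup R=S$, it is twice the log likelihood ratio of $\Sigma_S$ against $\Sigma_J\oplus I$. It is then distributed as

$$\sum_i\{(l_i-1)\chi^2_{n,i}-n\log l_i\},$$

where the $l_i>0$ are the eigenvalues of $(\Sigma_J\oplus I)^{-1}\Sigma_S$ and the chi-square variables are independent. Its mean is $n\Delta$, where

$$\Delta=\sum_i\phi(l_i)=\operatorname{tr}L_R+\log\det(\Sigma^{-1})_R\ge\sum_{j\in R}[L-\log(I+L)]_{jj}\ge\frac12\sum_{j\in R}\rho_j^2.$$

The first inequality is Jensen's inequality, applied to each eigenvector of $(\Sigma^{-1})_R$. The second uses $x-\log(1+x)\ge x^2/\{2(1+x)\}$ for $x\ge0$.

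We have $\sum_i(l_i-1)^2\le C(\Delta+\Delta^2)$ and $1-l_i\le1$. So, for $x\le cn$, (F1) gives $W\ge n\Delta/2-Cx$ with probability at least $1-e^{-x}$. Take $x=(2|R|\log p)\wedge(s+\log p)$ and sum over $R\subset S$. With probability at least $1-C/p$,

$$W\ge\frac n4\sum_{j\in R}\rho_j^2-C|R|\log p\quad\text{for all }R\subset S,\ J=S\setminus R. \tag{A.10}$$

**The estimated variance.** With probability at least $1-2/p$, every ratio $\hat\Sigma_{jj}/\Sigma_{jj}$ is within $4\sqrt{\log p/n}$ of one. Since $s<p$, it follows that $0\le1/\tilde\psi-1\le C\sqrt{\log p/n}$. Moreover,

$$\mathrm{LR}_{\tilde\psi}(T)-\mathrm{LR}_1(T)=\sum_{j\in T}n\{(\hat\Sigma_{jj}-1)(1/\tilde\psi-1)+\phi(1/\tilde\psi)\}.$$

Every summand is at least $-C\log p$, and those with $j\notin S$ are at most $C\log p$.

**Comparison with $S$.** Let $Q$ denote the criterion in (2.1). For $T\ne S$ with $t:=|T|\le n/4$, put

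$$J:=T\cap S,\qquad d_-:=|S\setminus T|,\qquad d_+:=|T\setminus S|,\qquad d:=d_-+d_+.$$

At most $p^d$ sets have a given $d$. Apply (A.9) with $x=2d_-\log p$ to the passage from $J$ to $S$, and with $x=2d\log p$ to the passage from $J$ to $T$. With probability at least $1-C/p$, for all such $T$,

$$Q(S)-Q(J)\ge\frac n4\sum_{j\in S\setminus T}\rho_j^2-(C+2K_0)d_-\pi(s),$$

$$Q(T)-Q(J)\le C\big(\sqrt{d_+td\log p}+d\log p\big)-K_0d_+\pi(t)\le(C'-K_0)d_+\pi(t)+C'd_-\pi(s).$$

For the last inequality, use $d\le2d_+$ if $d_+\ge d_-$. Otherwise use $d\le2d_-$ and $t\le s$.

Choose $K_0>C'$, and then take the constant in (3.2) large. This gives $Q(S)>Q(T)$ for every $T\ne S$. ∎

### A.3 Proof of Theorem 3

**Part (i).** The row condition gives $|S|\zeta^2\le\|BB^\top\|_F^2\le r\lambda^2$. Therefore $|S|\le s\wedge(rn/s_*)=s_*$. Also,

$$[L^2(I+L)^{-1}]_{jj}\ge\frac{\zeta^2}{\lambda\psi}\ge\frac{\zeta^2}{\lambda^2}\quad(j\in S),\qquad \pi(|S|)\le2(s_*+\log p).$$

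So Theorem 2 gives $\tilde S=S$ with probability at least $1-C/p$.

Let $\delta:=K_1\sqrt{(|S|+\log p)/n}$, which is at most $1/4$ when $c$ is small. By (F2) and the bound on $\tilde\psi$ above, with probability at least $1-C/p$,

$$(1-\delta)(I+L_S)\preceq\hat\Sigma_S/\tilde\psi\preceq(1+\delta)(I+L_S).$$

The nonzero eigenvalues of $L$ are at least $\zeta/\lambda\ge4\delta$. Hence exactly $\operatorname{rank}B$ eigenvalues of the middle matrix exceed $1+\delta$.

**Part (ii).** The classes grow as $\zeta$ decreases, so take $\zeta=c\zeta_*$. Put $\psi:=\lambda/2$ and $\theta:=\zeta/\psi$. Then $\theta^2\le1/2$ and $n\theta^2\le8c^2(s_*\vee\log p)$.

We test $\Sigma_0=\psi(I+L_0)$ against a mixture of matrices $\Sigma_0+\zeta vv^\top$, where $v$ is a random unit vector with $L_0v=0$. For an independent copy $v'$, a Gaussian integral shows that the chi-square divergence satisfies

$$1+\chi^2=E(1-\theta^2\langle v,v'\rangle^2)^{-n/2}\le E\exp(n\theta^2\langle v,v'\rangle^2).$$

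If $\log p\ge s_*$, take $L_0=e_1e_1^\top$ and $v$ uniform on $\{e_2,\dots,e_p\}$. All these matrices lie in $\mathcal C_{\le r}(\zeta)$, and $\chi^2\le(p^{8c^2}-1)/(p-1)\le1$.

If $s_*>\log p$, put

$$k:=(r-1)\wedge\lfloor s/2\rfloor\ge r/3,\qquad l:=\lfloor(s/k)\wedge\theta^{-2}\rfloor\ge2.$$

Let $L_0$ be the projection onto the span of the indicators of $k$ disjoint blocks of size $l$. Let $v$ be uniform on the unit sphere of the kernel of $L_0$ within these $kl\le s$ coordinates. The nonzero rows of $\psi L_0$ have norm $\psi/\sqrt l\ge\zeta$, and adding $\zeta vv^\top$ does not decrease these norms. So all these matrices lie in $\mathcal C_{\le r}(\zeta)$.

For small $c$, the kernel has dimension

$$d=k(l-1)\ge\tfrac13(s\wedge k\theta^{-2})\ge s_*/3.$$

The even moments of $\langle v,v'\rangle$ are bounded by those of $N(0,1/d)$. Thus

$$1+\chi^2\le(1-2n\theta^2/d)^{-1/2}\le(1-48c^2)^{-1/2}\le2.$$

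In both cases the two hypotheses have different ranks, and their total variation distance is at most $1/2$. One of the two error probabilities is therefore at least $1/4$. ∎

### A.4 Proof of Proposition 4

Membership in the class follows from $\zeta\le(s-1)^{-1/2}$. Also, $\zeta^2/\zeta_*^2\gtrsim s\ell_n/(s+\log p)\to\infty$.

Let $Z:=\sum_{\omega,\xi}e^{-A\omega\xi\ell_n}$, which is at most one for large $n$. Consider the event on which $\xi=1$, the support is $\{1,\dots,s-1\}$, the nonzero column is within $1/n$ of $u$ in every entry, and $|\psi-1|\le1/(np)$. Its prior mass is at least $e^{-(A+C)s\ell_n}/Z$, with $C$ independent of $A$.

On this event $\|\Sigma-\Sigma^\star\|_F\le2\zeta$. So the Kullback–Leibler divergence and the second moment of the log likelihood ratio are at most $C\zeta^2$ per observation. Jensen's and Chebyshev's inequalities, as in Lemma 8.1 of Ghosal, Ghosh and van der Vaart (2000), show that the prior integral of the likelihood ratio is at least

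$$e^{-(A+C')s\ell_n}/Z \tag{A.11}$$

with probability tending to one. Again $C'$ does not depend on $A$.

The event $\{\xi\ge2,\ \omega\ge3s/4\}$ has prior mass at most $Ce^{-3As\ell_n/2}/Z$. By (A.11) and Fubini's theorem, its posterior mass tends to zero when $A>2C'$.

If $\omega<3s/4$, the rows of $B$ vanish on some $R\subset\{1,\dots,s-1\}$ of size $\lceil s/5\rceil$. For each such $R$, fix orthonormal vectors $x_R,x_R'$ supported on $R$, with $x_R$ constant on $R$. The ratio of the variances in these two directions is at least $6/5$ under $\Sigma^\star$. It equals one if the rows in $R$ vanish.

Reject $\Sigma^\star$ when one of the sample ratios is below $1.1$. By (F1), the two error probabilities of this test are at most $C2^se^{-cn}$ and $Ce^{-cn}$. Since $s\ell_n=o(n)$, (A.11) shows that the posterior mass of $\{\omega<3s/4\}$ also tends to zero. ∎

## Appendix B. Proofs of the lemmas

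### B.1 Proof of Lemma 5

We apply (F2) and (F3) with $x=2\log t$. Then $\|Y^\top Y/n\|\le C$, so replacing $\psi'$ by one changes $X$ by $o(1)$ in norm. Constants and the functions $(z-\cdot)^{-1}$, $z\notin\mathbb R$, span a uniformly dense set of admissible functions. For (a) and (b), it therefore suffices to treat $\psi'=1$ and $f=(z-\cdot)^{-1}$ with a fixed $z$, $\operatorname{Im}z>0$.

After a rotation, $Y=(G_1D,G_2)$, where $D:=(I+\Theta)^{1/2}$ and $G_1,G_2$ are independent standard Gaussian matrices. Partition $X$ accordingly. By (F3), $\|X_{22}\|\le2+o(1)$.

By (F4), the mean of $t^{-1}\operatorname{tr}(z-X_{22})^{-1}$ tends to $m(z)$. Replacing one column of $G_2$ perturbs $X_{22}$ by a matrix of rank at most two, which changes this quantity by $O(1/t)$. The bounded differences inequality gives

$$t^{-1}\operatorname{tr}(z-X_{22})^{-1}=m(z)+o(1)$$

with probability $1-o(1/t)$. Since $k=o(t)$, interlacing proves (a).

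By (F2), $X_{11}=\Theta/\sqrt\gamma+o(1)$. Moreover,

$$X_{12}(z-X_{22})^{-1}X_{21}=DG_1^\top QG_1D,\qquad Q:=\frac{G_2(z-X_{22})^{-1}G_2^\top}{tn}.$$

The matrix $Q$ is independent of $G_1$. It has rank at most $t$, norm $O(1/t)$ and trace $m(z)+o(1)$. Applying (F2) to its real and imaginary parts shows that the Schur complement of $z-X_{22}$ in $z-X$ is

$$z-\Theta/\sqrt\gamma-(I+\Theta)m(z)+o(1). \tag{B.1}$$

Its inverse is $V^\top(z-X)^{-1}V$. For every $h\ge0$, since $\operatorname{Im}m(z)<0$,

$$|z-h-(1+\sqrt\gamma h)m(z)|\ge\operatorname{Im}z,\qquad |z-h-m(z)|\ge c(1+h).$$

The reciprocals of these two expressions therefore differ by $O(\sqrt\gamma)$, uniformly in $h$. Together with (A.2), this proves (b).

Formula (B.1) also holds for a fixed real $z>2$, because $\|X_{22}\|\le2+o(1)$. If $\|\Theta\|\le\sqrt\gamma$, the Schur complement is at least $\{1/m(z)-1-o(1)\}I$, which is positive definite. So $\lambda_1(X)<z$, and (c) follows.

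Finally, let $x_i$ be the eigenvalues of $X$. Apart from zeros, the eigenvalues of $M-I$ are $\gamma^{-1/2}(1+\sqrt\gamma x_i)f(x_i)$. All the factors $1+\sqrt\gamma x_i$ are bounded, and by interlacing all but $2k$ of them are $1+o(1)$. Thus $\|M\|\le C/\sqrt\gamma$ and $\operatorname{tr}(M-I)=O(\sqrt{nt})=o(n)$. Part (a) for $f^2$ gives $\|M-I\|_F^2=n\{\int f^2d\nu_0+o(1)\}$, which proves (d). ∎

### B.2 Proof of Lemma 6

All events below have probability tending to one. The constants $c,C$ may depend on $\epsilon$, $\eta$ and $\Lambda$.

At least $3p/4$ diagonal entries of $\hat\Sigma^{(1)}$ are independent $\chi^2_{n_1}/n_1$ variables. Each is within $5/\sqrt{n_1}$ of one with probability at least $23/25$. So more than half of all diagonal entries lie in this interval, and $|\hat\psi-1|\le5/\sqrt{n_1}$.

Apply (F2) to each support of size $k$, with $x=2k\log p$. For $C_0$ large, every unit vector $v$ satisfies

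$$|v^\top\hat\Sigma^{(1)}v/\hat\psi-v^\top\Sigma v|\le C_0\tau(\|v\|_0)\,v^\top\Sigma v.$$

Hence every unit vector in the kernel of $L$ is quiet. Since (3.1) implies $s\log p=o(n)$, we also obtain

$$v^\top Lv\le C\sqrt{\|v\|_0\log p/n}\quad\text{for every quiet }v\text{ with }\|v\|_0\le3s. \tag{B.2}$$

**Step 1.** The range of $L$ is feasible, and its cost is at most $s+r^2\le2s$. Thus $|\operatorname{supp}U|\le2s$ and $\dim U\le\sqrt{2s}$.

If $(I-P_U)Le_j\ne0$, let $v$ be its normalization. This vector is quiet and has at most $3s$ nonzero entries. By the Cauchy–Schwarz inequality and (B.2),

$$\|(I-P_U)Le_j\|^2=(v^\top Le_j)^2\le(v^\top Lv)L_{jj}\le CL_{jj}\sqrt{s\log p/n}. \tag{B.3}$$

**Step 2.** The second pilot sample is independent of $U$. Applying (F2) on each subspace $U+\mathbb Re_j$ gives

$$\max_j\|P_U(\hat\Sigma^{(2)}/\hat\psi-\Sigma)e_j\|^2\le C_1(\dim U+\log p)/n_1.$$

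Hence $F\subset S$. Every $j\in S\setminus F$ satisfies

$$\|P_ULe_j\|^2\le C(\sqrt s+\log p)/n\le\mu^2/2.$$

For such $j$, the left side of (B.3) is at least $\mu^2/2$. Therefore $L_{jj}\ge c/\sqrt n$.

**Step 3.** The set $S$ is feasible, so $|T|\le s$ and $|T\setminus S|\le|R|$. We have $R\subset S\setminus F$, and every unit vector supported on $R$ is quiet. By (B.2),

$$\frac{c|R|}{\sqrt n}\le\operatorname{tr}L_R\le r\|L_R\|\le Cr\sqrt{\frac{|R|\log p}n}.$$

It follows that $|R|\le Cr^2\log p$ and $\|L_R\|\le Cr(\log p)/\sqrt n=o(\sqrt{s/n})$. ∎
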